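# The Critical Time-Step of the Neural Network for Pisarenko's Harmonic Retrieval Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sigmoidal feedback network of Mathew and Reddy computes a minimum eigenvector of a covariance matrix R. We ask how large its integration time-step can be if it is to converge from every initial state, and whether the eigenvalues of R determine this critical step. We assume at least 15 neurons and a penalty weight that is not too small; the weight recommended by Mathew and Reddy suffices. We first derive the best possible guarantee in terms of the eigenvalues. It equals the critical step if and only if the largest eigenvalue has an eigenvector with entries ±1. We then show that the same formula, with the largest eigenvalue replaced by the largest Rayleigh quotient over ±1 vectors, gives the critical step in general, with a relative error of second order in the normalized eigenvalue spread. Consequently the critical step is NP-hard to approximate within some constant factor. For Toeplitz matrices, it is NP-hard to compute to inverse-polynomial accuracy.

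## I. INTRODUCTION

Pisarenko's harmonic retrieval (PHR) method recovers the frequencies of P sinusoids in white noise from one eigenvector. If the amplitudes are $\alpha_i$, the frequencies $\omega_i$ and the noise variance $\sigma^2>0$, the $N\times N$ covariance matrix has entries

$$R_{kl}=\sigma^2\delta_{kl}+\sum_{i=1}^P\frac{\alpha_i^2}{2}\cos\omega_i(k-l).\tag{1.1}$$

The eigenvector required belongs to the smallest eigenvalue $\lambda_{\min}$. Mathew and Reddy [1] proposed to find it with a feedback network whose energy is

$$J(w)=w^TRw+\mu(w^Tw-1)^2.\tag{1.2}$$

They proved that, for $2\mu>\lambda_{\min}$, the minimizers of J are the minimum eigenvectors of squared norm $\beta^2=1-\lambda_{\min}/(2\mu)$. With time-step h, their network runs as

$$u(n+1)=u(n)-h\nabla J(w(n)),\qquad w_k(n)=\tanh\frac{u_k(n)}2.\tag{1.3}$$

An approximate analysis, in which the norm of w is frozen, led them to the bound $h<2/(\lambda_{\max}-\lambda_{\min})$ and the practical rule $h<2/\operatorname{Tr}R$. Neither involves the penalty or the sigmoid.

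Rigorous step-size results are available for related systems. Marcus and Westervelt [2] gave an eigenvalue criterion that excludes period-two orbits in iterated-map networks with symmetric linear connections, and Koiran [3] proved convergence theorems for such networks. The quartic term in (1.2) is outside their setting. Iteration (1.3) is also an instance of mirror descent. Bauschke, Bolte and Teboulle [4] and Bolte *et al.* [5] analyzed that method under relative smoothness. Their conditions are sufficient ones, and for large N and μ they miss the critical step by a factor of at least two (Section III-C). Wang and Garg [6] recently studied the local stability limit of mirror descent, which is again an eigenvalue condition.

In this paper, we study the step at which (1.3) actually loses global convergence. The cause is an oscillation in which strongly driven neurons reverse sign at every iteration. It can appear while all the minimizers are still locally stable. The sigmoid nearly equalizes the magnitudes of the oscillating outputs, so the threshold depends on the maximum of $b^TRb$ over binary vectors b. The network solves an eigenvector problem, but its stability limit encodes a combinatorial one.

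Two tools are borrowed. One is the quadratic bound on $\log\cosh$ of Jaakkola and Jordan [7], equivalent to an inequality of Kearns and Saul [8]. The other is a variational description of two-cycles, analogous to Litman's edge coupling for gradient descent (see [9]). That the first attractor of an analog system may encode a binary optimum is an idea used in Ising machines [10].

Section II formulates the problem. Section III contains the theorems and their proofs. Section IV gives numerical examples, and Section V concludes.

## II. FORMULATION OF THE TIME-STEP PROBLEM

Let R be any symmetric positive definite matrix. We assume throughout that

$$N\ge15,\qquad 2\mu>\lambda_{\min},\qquad \lambda_{\max}-\lambda_{\min}\le N(2\mu-\lambda_{\min}).\tag{2.1}$$

The last two conditions follow from the rule $\mu>\operatorname{Tr}R/(2N)$ of [1], because $\operatorname{Tr}R\ge\lambda_{\max}+(N-1)\lambda_{\min}$.

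We call h *safe* if every trajectory of (1.3) converges to a stationary point of J, and the limit is a minimizer for almost every initial state. The *critical step* $h_c$ is the infimum of the positive steps that are not safe.

We call h *oscillatory* if, for a nonempty open set of initial states, $w(n+1)+w(n)\to0$ and $\|w(n)\|^2>N/2$ for all n. Such a step is not safe.

Define

$$\rho(s)=\frac{\operatorname{artanh}\sqrt s}{\sqrt s}=\sum_{i\ge0}\frac{s^i}{2i+1},\qquad \frac1{H(\lambda)}=\max_{0\le s\le1}\frac{\lambda+2\mu(Ns-1)}{2\rho(s)},\tag{2.2}$$

where $1/\rho(1)=0$. Further, let

$$\lambda_b=\max_{b\in\{\pm1\}^N}\frac{b^TRb}{N},\qquad \varepsilon=\frac{\lambda_{\max}-\lambda_{\min}}{2\mu N}.$$

By (2.1), $\varepsilon<1$ and $\lambda_{\max}\le2\mu N$.

It is convenient to absorb h into the notation. Put

$$\nu=2\mu h,\qquad g=\nu\beta^2,\qquad A=h(R-\lambda_{\min}I),\qquad a=\|A\|.$$

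Then (2.1) gives $a\le Ng$. For a state w, put

$$s=\|w\|^2/N,\qquad c=\nu Ns-g,\qquad B=A+cI.$$

With $x=u/2$, one step of (1.3) is

$$x^+=x-Bw,\qquad w=\tanh x.\tag{2.3}$$

Here $Bw=\nabla G(w)$, where

$$G=\frac h2(J-\min J)=\frac12w^TAw+\frac{c^2}{4\nu},\qquad \nabla^2G=B+2\nu ww^T.$$

Note also that $a+c=h[\lambda_{\max}+2\mu(Ns-1)]$. We write $\langle p\rangle=N^{-1}\sum_kp_k$, with products and functions inside the brackets taken componentwise.

*Lemma 1:*

(i) For $0\le a<2$, the function $\varphi_a(s)=s/(2\rho(s)-a)$ is strictly concave on $[0,1]$.

(ii) The functions $1/\rho$ and $s(1-s)\rho$ are concave, and $(s/\rho)''\le-2/3$.

(iii) For $0\le\lambda\le2\mu N$, the maximum in (2.2) is attained at a unique point $s_\lambda\in(0.5,0.9)$. Moreover,

$$\frac{\mu N}3<\frac1{H(\lambda)}\le2\mu N,\qquad \frac14\le\frac{d}{d\lambda}\frac1{H(\lambda)}\le\frac12.$$

*Proof:* If F is a positive mixture of reciprocals of positive affine functions, the Cauchy–Schwarz inequality gives $2F'^2\le FF''$. Hence $1/F$ is concave. This applies to

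$$\rho(s)=\int_0^1\frac{dt}{1-st^2},\qquad \frac1{\varphi_a(s)}=\frac{2-a}s+2\int_0^1\frac{t^2\,dt}{1-st^2}.$$

The function $\varphi_a$ is analytic and positive on $(0,1)$ and vanishes at both ends, so it is affine on no interval. This proves (i).

Concavity gives $(1/\rho)'\le(1/\rho)'(0)=-1/3$, whence $(s/\rho)''\le-2/3$. In the power series of $s(1-s)\rho$, all coefficients after the linear one are negative. This proves (ii).

For (iii), let $\kappa=(\lambda-2\mu)/(2\mu N)\in[-1/15,1]$. Then

$$1/H(\lambda)=\mu N\,\tau(\kappa),\qquad \tau(\kappa)=\max_s\frac{s+\kappa}{\rho(s)}.\tag{2.4}$$

The derivative of the last fraction has the sign of $\rho/\rho'-s-\kappa$. The function $\rho/\rho'-s$ has derivative $-\rho\rho''/\rho'^2<0$. It equals $1.15\ldots$ at $s=0.5$ and $-0.47\ldots$ at $s=0.9$. Thus $s_\lambda$ is unique, lies in the stated interval and depends smoothly on κ.

The derivative of $1/H$ is therefore $1/(2\rho(s_\lambda))$, and $1\le\rho(s_\lambda)\le\rho(0.9)<2$. The bounds on $1/H$ follow from $\rho\ge1$ and from taking $s=1/2$, where $2\rho(1/2)<2.5$ and $N/2-1\ge13N/30$. ∎

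## III. ANALYSIS OF THE CRITICAL TIME-STEP

We first give criteria for a step to be safe or oscillatory. We then use them to obtain the sharp eigenvalue bound, the binary correction to it, and the complexity of computing $h_c$.

### A. Criteria for Convergence and Oscillation

We use the energy only in an inner region, and $V(x)=\sum_k\log\cosh x_k$ elsewhere. Since $\log\cosh\sqrt t$ is concave in t, we have [7], [8]

$$\log\cosh(x-y)\le\log\cosh x-y\tanh x+\frac{\tanh x}{2x}\,y^2.$$

Consequently

$$V(x^+)\le V(x)-\Omega(w),\qquad \Omega(w)=w^TBw-\sum_k\frac{(Bw)_k^2}{2\rho(w_k^2)}.\tag{3.1}$$

The function Ω is continuous on the closed cube $[-1,1]^N$. For $a<2$, put $c_0=2g/\sqrt{4-a^2}$.

*Lemma 2:* Let $a<2$ and $w\in[-1,1]^N$.

(i) If $c>0$ and $a+c\le2\rho(s)$, then $\Omega(w)\ge0$. Equality requires that $a+c=2\rho(s)$, that all $|w_k|$ be equal, and that $Rw=\lambda_{\max}w$.

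(ii) If $c\le0$ and $\Omega(w)\le0$, then $4\nu G(w)\le c_0^2$.

*Proof:* Let $Q=w^TAw$, so that $\|Aw\|^2\le aQ$.

(i) The Cauchy–Schwarz inequality gives

$$\frac{((Aw)_k+cw_k)^2}{2\rho(w_k^2)}\le\frac{(Aw)_k^2}{a}+c^2\varphi_a(w_k^2),$$

where the first term on the right is absent if $a=0$. Summing and applying Jensen's inequality, we get

$$\Omega\ge cN\big[s-c\langle\varphi_a(w^2)\rangle\big]\ge cNs\Big[1-\frac{c}{2\rho(s)-a}\Big]\ge0.$$

If $\Omega=0$, then $a+c=2\rho(s)$, and all $w_k^2$ equal s by strict concavity. In that case $\Omega=w^TB(I-B/(a+c))w$. Since $0\prec B\preceq(a+c)I$, it follows that $Bw=(a+c)w$.

(ii) Let $m=-c\ge0$. Since $\rho\ge1$,

$$0\ge w^TBw-\tfrac12\|Bw\|^2\ge(1-a/2+m)Q-m(1+m/2)\|w\|^2.$$

Hence $Q\le2m\|w\|^2/(2-a)$. As $\nu\|w\|^2=g-m$,

$$4\nu G=2\nu Q+m^2\le\frac{4gm-(2+a)m^2}{2-a}\le c_0^2.\qquad∎$$

*Lemma 3:* Suppose that

$$a<2,\qquad g<0.8,\qquad \max(a,g)+c_0<2,\tag{3.2}$$

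and that $\Omega>0$ at every point of the closed cube where $c>0$. Then h is safe.

*Proof:*

*Boundedness.* When $c>0$, V does not increase. When $c\le0$, we have $\|w\|\le\beta<1$, so x and $x^+$ lie in a fixed bounded set. Thus each sequence $x(n)$ is bounded.

*Entry into an inner region.* Choose $c_1>c_0$ with $\max(a,g)+c_1<2$, and let $\mathcal U=\{4\nu G<c_1^2\}$. By the hypothesis and Lemma 2(ii), Ω is positive on the complement of $\mathcal U$ in the closed cube, which is compact. Since $V\ge0$, (3.1) forces every trajectory to enter $\mathcal U$.

*Descent in the inner region.* Let $w\in\mathcal U$. Then $c<c_1$, so $2I-B\succ0$. Put $\Delta=w^+-w$ and

$$X=\Delta^T(2I-B)\Delta,\qquad Y=\Delta^T(x^+-x)-\|\Delta\|^2,\qquad \zeta=\|w^+\|^2-\|w\|^2.$$

We have $Y\ge0$ because tanh is increasing with slope at most one. Direct expansion, using (2.3), gives

$$G(w^+)-G(w)=-\tfrac12X-Y+\tfrac\nu4\zeta^2,\qquad \zeta+Y=w^T(2I-B)\Delta.$$

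By Cauchy–Schwarz, $(\zeta+Y)^2\le(2-c)\|w\|^2X$. Since $\zeta\ge-\|w\|^2$, it follows that

$$\zeta^2\le(\zeta+Y)^2-2\zeta Y\le\|w\|^2\big[(2-c)X+2Y\big].$$

Now $\nu\|w\|^2=g+c<2$ and $(g+c)(2-c)\le(1+g/2)^2<1.96$. Therefore

$$G(w^+)-G(w)\le-0.01X\le-0.01(2-a-c_1)\|\Delta\|^2,$$

and the trajectory stays in $\mathcal U$.

As $x(n)$ is bounded, $\|\Delta\|$ is at least a constant multiple of $\|\nabla G(w)\|$ along the trajectory. Hence G falls at each step by at least a constant times $\|\nabla G\|\|\Delta\|$, and is unchanged only if $\Delta=0$. For a real analytic G, every bounded sequence with these two properties converges [11, Theorem 3.2]. The limit is stationary.

*Avoidance of nonminimizers.* We use the standard argument (cf. [12]) in a form that does not require invertibility. At a stationary point that is not a minimizer, $c<0$ and w is orthogonal to every minimum eigenvector e. Thus $e^T\nabla^2G\,e=c\|e\|^2<0$. The Jacobian of (2.3) is $I-\nabla^2G\,D$, with $D=\operatorname{diag}(1-w_k^2)$. It is similar to $I-D^{1/2}\nabla^2G\,D^{1/2}$, so it is diagonalizable and has an eigenvalue greater than one.

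In diagonalizing coordinates, split the difference of two orbits as $(\xi',\xi'')$, where $\xi'$ belongs to the eigenvalues of modulus greater than one. In a small ball about the stationary point, the inequality $\|\xi'\|\ge\|\xi''\|$ is preserved and makes a nonzero $\xi'$ grow geometrically. The points whose orbits stay in the ball therefore lie on a Lipschitz graph of positive codimension, which is a null set.

Countably many such balls cover these stationary points. The Jacobian determinant is analytic in x and tends to one as all $|x_k|\to\infty$. It thus vanishes only on a null set, and preimages of null sets are null. Hence almost no initial state converges to a nonminimizer. ∎

For the opposite criterion, let

$$\psi(t)=\int_0^t\operatorname{artanh}v\,dv=\frac{t^2}2+\frac{t^4}{12}+\cdots,\qquad \Phi(w)=2\sum_k\psi(w_k)-G(w).$$

The function Φ is even and continuous on the closed cube, and $\nabla\Phi=2x-Bw$ in its interior.

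*Lemma 4:* Let $1/2<s_*<1$ and $\mathcal K=\{w\in[-1,1]^N:s\ge s_*\}$. If no minimizer of Φ over $\mathcal K$ has $s=s_*$, then h is oscillatory.

*Proof:* Since $\psi'(t)\to\pm\infty$ as $t\to\pm1$, the minimizers form a compact set $\mathcal M$ in the interior of $\mathcal K$. The map $w\mapsto w'=-w^+$ generates the sequence $(-1)^nw(n)$. It is given by $x'=x-\nabla\Phi(w)$, so it fixes $\mathcal M$ pointwise. With $\Delta=w'-w$, we have, uniformly near $\mathcal M$,

$$\Phi(w')-\Phi(w)=-\Delta^T(x'-x)+\tfrac12\Delta^T\nabla^2\Phi\,\Delta+O(\|\Delta\|^3)=-\tfrac12\Delta^T\nabla^2G\,\Delta+O(\|\Delta\|^3).$$

On $\mathcal K$ we have $\|w\|>1$, so $\nabla^2G$ is uniformly positive definite.

As $\theta\downarrow0$, the sets $\{w\in\mathcal K:\Phi<\min_{\mathcal K}\Phi+\theta\}$ shrink to $\mathcal M$. For small θ, such a set is therefore open and invariant under $w\mapsto w'$. On it, Φ falls by at least a constant times $\|\Delta\|^2$ per step. Hence $\Delta\to0$, as required. ∎

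### B. The Sharp Bound in Terms of Eigenvalues

*Theorem 1:* Assume (2.1), and let $r=\min_kR_{kk}$. Every $h<H(\lambda_{\max})$ is safe, and every $h>H(r)$ is oscillatory. Thus

$$H(\lambda_{\max})\le h_c\le H(r).\tag{3.3}$$

Further, $h_c=H(\lambda_{\max})$ if and only if $\lambda_{\max}$ has an eigenvector in $\{\pm1\}^N$. In that case every $h>h_c$ is oscillatory.

*Proof:*

*Lower bound:* We first verify (3.2) for $h\le H(\lambda_{\max})$. Taking $s=1/2$ in (2.2) and using $\nu\ge g$, we get

$$a+g(N/2-1)<2.5.$$

Since $g(N/2-1)\ge13Ng/30\ge13a/30$, we have $a<1.75$, and so $c_0<2.07g$. Also $g<(2.5-a)/6.5<0.39$. Therefore

$$a+c_0<a+0.32(2.5-a)<1.99,\qquad g+c_0<1.2.$$

If $h<H(\lambda_{\max})$, then $a+c<2\rho(s)$ everywhere, and h is safe by Lemmas 2(i) and 3.

*Upper bound:* Let $h>H(r)$ and $s_*=s_r$. Suppose that a minimizer of Φ over $\mathcal K$ has $s=s_*$. Choose k with $w_k^2\le s_*$, and let $f=\sum_{l\ne k}R_{kl}w_l$. Reversing the sign of $w_k$ cannot lower Φ, so $w_kf\ge0$. As Φ is even, we may take $w_k\ge0$ and $f\ge0$. When this coordinate is raised to a slightly larger value t,

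$$\partial\Phi/\partial w_k\le t\big[2\rho(t^2)-h(r+2\mu(Ns_*-1))\big]<0.$$

This contradicts minimality, so Lemma 4 applies.

*If part:* Let $h>H(\lambda_{\max})$ and $s_*=s_{\lambda_{\max}}$. The function $\psi(\sqrt s)$ is strictly convex. Hence, on the sphere $s=s_*$, Φ is least exactly at the points $\sqrt{s_*}\,b$, where b is a binary eigenvector for $\lambda_{\max}$. At these points

$$w^T\nabla\Phi=Ns_*[2\rho(s_*)-a-c]<0.$$

They are therefore not minimizers over $\mathcal K$, and Lemma 4 applies.

*Only if part:* Suppose that there is no such eigenvector, and again let $s_*=s_{\lambda_{\max}}$. At $h=H(\lambda_{\max})$, Lemma 2(i) gives $\Omega>0$ on the compact set $s=s_*$. By continuity this persists for s in an open interval about $s_*$ and for slightly larger h. Outside that interval, $(a+c)/(2\rho(s))$ is bounded above by a constant less than one, so Lemma 2(i) still applies there. The strict inequalities (3.2) also persist. Lemma 3 gives $h_c>H(\lambda_{\max})$. ∎

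*Corollary 1:* Under (2.1), $H(\lambda_{\max})$ is the least value of $h_c$ among symmetric matrices with a given spectrum.

Indeed, an orthogonal change of basis can make $(1,\ldots,1)^T$ an eigenvector for $\lambda_{\max}$. No guarantee based only on the eigenvalues can therefore improve on Theorem 1.

### C. Dependence on the Binary Maximum

*Theorem 2:* There is an absolute constant C such that, under (2.1),

$$\left|\frac{h_c}{H(\lambda_b)}-1\right|\le C\varepsilon^2.\tag{3.4}$$

The bounds in (3.3) can differ by a relative amount of order ε. Thus (3.4) identifies the first-order dependence of $h_c$ on R, uniformly in N.

*Proof:* By (3.3) and Lemma 1(iii), $h_c/H(\lambda_b)$ lies in $[1/6,6]$. It is therefore enough to treat ε below an absolute constant. Put $\eta=C\varepsilon^2$. We choose C large, and then take ε so small that $\eta<1$ and $12\varepsilon\le1$. For all $h\le2H(\lambda_b)$, we then have $a=\nu N\varepsilon\le12\varepsilon\le1$. If $\varepsilon=0$, Theorem 1 gives the result, so let $\varepsilon>0$.

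Write $B=E+\ell I$, where

$$E=h(R-\lambda_bI),\qquad \ell=h[\lambda_b+2\mu(Ns-1)].$$

Then $\|E\|\le a$, $\max_bb^TEb=0$ and $c\le\ell\le c+a$. Put

$$q=w^TEw/N,\qquad d=\langle(w^2-s)^2\rangle^{1/2}.$$

For $s>0$, let $\bar w=\sqrt s\,b$, where b is a vector of signs of w. Since $\big||w_k|-\sqrt s\big|\le|w_k^2-s|/\sqrt s$,

$$q\le(w+\bar w)^TE(w-\bar w)/N\le2ad.\tag{3.5}$$

*Every $h\le(1-\eta)H(\lambda_b)$ is safe.* Here $\nu N<6$, $g<0.4$ and $a\le1$, so (3.2) holds. By Lemmas 2(i) and 3, we need only prove $\Omega>0$ at points where $a+c\ge2\rho(s)$.

At such points $1\le c\le6s$ and $2\rho(s)\le7$. Hence $1/6\le s\le s_1$ for an absolute constant $s_1<1$. Also

$$\rho(s)\le2\rho(s)-a\le\ell\le2(1-\eta)\rho(s)\le7.$$

Lemma 1(ii) gives

$$\Big\langle\frac{w^2}{\rho(w^2)}\Big\rangle\le\frac s{\rho(s)}-\frac{d^2}3,\qquad \Big|\frac1{\rho(w_k^2)}-\frac1{\rho(s)}\Big|\le\frac{|w_k^2-s|}{1-s}.$$

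The second inequality compares a chord of the decreasing concave function $1/\rho$ with its chord from s to 1. Expanding (3.1) and using $\langle(Ew)^2\rangle\le a^2$, we obtain

$$\frac\Omega N\ge\ell s\Big(1-\frac{\ell}{2\rho(s)}\Big)+\frac{\ell^2d^2}6-\Big(\frac\ell{\rho(s)}-1\Big)q-\frac{\ell ad}{1-s}-\frac{a^2}2.$$

The factor $\ell/\rho(s)-1$ lies in $[0,1]$. With $C_1=2+7/(1-s_1)$, (3.5) gives

$$\frac\Omega N\ge\frac\eta6+\frac{d^2}6-C_1ad-\frac{a^2}2\ge\frac\eta6-\frac{3C_1^2+1}2\,a^2.$$

This is positive when C is large.

*The step $h=(1+\eta)H(\lambda_b)$ is oscillatory.* Take $s_*=s_{\lambda_b}$, and suppose that a minimizer w of Φ over $\mathcal K$ has $s=s_*$. On this sphere, $\Phi/N=2\langle\psi(w)\rangle-q/2+\text{const}$. The second derivative of $\psi(\sqrt s)$ is at least $1/6$, so

$$\langle\psi(w)\rangle\ge\psi(\sqrt{s_*})+d^2/12.$$

Comparing w with $\sqrt{s_*}\,b$, where b attains $\lambda_b$, we find $d^2/6\le q/2\le ad$. Thus $q\ge0$ and $d\le6a$.

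Now move w in the direction v with $v_k=w_k(1-w_k^2)$. A short move stays in $\mathcal K$ and leaves coordinates equal to ±1 unchanged. We have

$$\langle vw\rangle=s_*(1-s_*)-d^2,\qquad \langle v\,Ew\rangle=(1-s_*)q-\langle w(w^2-s_*)\,Ew\rangle\ge-ad.$$

Also $\ell=2(1+\eta)\rho(s_*)<8$. By the concavity of $s(1-s)\rho$, the derivative of $\Phi/N$ along v is at most

$$2s_*(1-s_*)\rho(s_*)-\ell\big[s_*(1-s_*)-d^2\big]+ad\le-0.18\eta+294a^2.$$

For large C this is negative, contradicting minimality. Lemma 4 completes the proof. ∎

For the PHR problem, $\lambda_b$ can be evaluated when the window is long. Let $s_0\approx0.7911$ maximize $s/\rho(s)$, and put

$$\gamma_0=s_0/\rho(s_0)\approx0.4958,\qquad \gamma_1=1/\rho(s_0)\approx0.6267.$$

*Corollary 2:* Let R be given by (1.1), with $\omega_1,\ldots,\omega_P,\pi$ linearly independent over the rationals. Let $\alpha=\max_i|\alpha_i|>0$, and fix $\mu>R_{11}/2$. As $N\to\infty$, we have $\lambda_b/\lambda_{\max}\to8/\pi^2$ and

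$$\frac1{Nh_c}=\gamma_0\mu+\gamma_1\frac{\alpha^2}{\pi^2}+O\Big(\frac{\alpha^4}\mu\Big)+o(1),\tag{3.6}$$

with an absolute implied constant.

*Proof:* By duality of the Euclidean norm,

$$\sqrt{\frac{2(\lambda_b-\sigma^2)}N}=\max_{z\in\mathbb C^P,\ \|z\|=1}\ \frac1N\sum_{k=1}^N\Big|\operatorname{Re}\sum_iz_i\alpha_ie^{j\omega_ik}\Big|.$$

By Weyl's equidistribution theorem, the average tends to $\mathbb E|\operatorname{Re}Z|$, where $Z=\sum_iz_i\alpha_ie^{j\theta_i}$ with independent uniform phases. The convergence is uniform in z by equicontinuity. Rotation invariance and Cauchy–Schwarz give

$$\mathbb E|\operatorname{Re}Z|=\tfrac2\pi\,\mathbb E|Z|\le2\alpha/\pi,$$

with equality at a suitable coordinate vector. Hence $\lambda_b/N\to2\alpha^2/\pi^2$. The sampled sinusoids are asymptotically orthogonal, so $\lambda_{\max}/N\to\alpha^2/4$.

Now apply Theorem 2 and expand (2.4), using $\tau(0)=\gamma_0$, $\tau'(0)=\gamma_1$, $\kappa\to\alpha^2/(\pi^2\mu)$ and $\varepsilon\to\alpha^2/(8\mu)$. ∎

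*Discussion:* A single sinusoid with $\omega=\pi/2$ and even N has the binary eigenvector $(1,1,-1,-1,\ldots)^T$. For it, (3.6) holds with $\alpha^2/8$ in place of $\alpha^2/\pi^2$. Its eigenvalues are asymptotically the same as at a generic frequency. For small $\alpha^2/\mu$, its critical step is nevertheless asymptotically smaller.

To compare with relative smoothness [4], [5], suppose that $L\sum_k\psi(w_k)-J/2$ is convex. Its second derivative in $w_1$ near $(0,1,\ldots,1)$ shows that $L\ge2\mu(N-2)$. Even the step $2/L$ is thus at most $1/(\mu(N-2))$. When $N\to\infty$ and $\varepsilon\to0$, our results give $h_c\sim1/(\gamma_0\mu N)\approx2.017/(\mu N)$.

### D. Complexity of Computing the Critical Step

*Theorem 3:* There are absolute constants $\delta_0>0$ and p with the following properties.

(i) It is NP-hard to compute $h_c$ with relative error $\delta_0$, given rational μ and a rational positive definite R satisfying (2.1).

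(ii) It is NP-hard to compute $h_c$ with relative error $N^{-p}$, even when R is a positive definite integer Toeplitz matrix and $\mu>\operatorname{Tr}R/(2N)$.

*Proof:* The scalar function H can be evaluated and inverted to inverse-polynomial accuracy in polynomial time. By Theorem 2 and Lemma 1(iii), knowing $h_c$ with relative error $\delta\le1/2$ then gives $\lambda_b$ with additive error

$$O\Big(\delta\mu N+\frac{(\lambda_{\max}-\lambda_{\min})^2}{\mu N}\Big).\tag{3.7}$$

(i) For some $\delta_1>0$, it is NP-hard to approximate the maximum cut of an N-vertex graph of maximum degree three within $\delta_1N$ [13]. Let R be the Laplacian of the graph plus $I/N$, and let $2\mu=K/N$ for an integer $K\ge7$. Then $\lambda_{\min}=1/N$ and $\lambda_{\max}-\lambda_{\min}\le6$, so (2.1) holds for $N\ge15$. Also

$$\lambda_b=(1+4\,\mathrm{maxcut})/N.$$

The error (3.7) is $O(\delta K+1/K)$. It is below $\delta_1$ if we fix K large and then δ small.

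(ii) We first reduce maximum cut to maximizing a Toeplitz form $\sum_{k<l}t_{l-k}b_kb_l$ over binary vectors. Take a graph on $\{1,\ldots,v\}$ with $v\ge2$, and let $p_i=2vi^2+i$. The positive differences $p_i-p_l$ are distinct, since such a difference determines $i-l$ modulo 2v, and then $i+l$. Put

$$m=3p_v,\qquad N=3m,\qquad \mathcal F=\{p_i\}\cup\{m+1-p_i\}.$$

Divide b into three blocks of length m, and write $y_k=b_{m+k}$ for the middle block. We choose the coefficients in three groups.

*Lags below m.* Set $t_k=-1$ if $k=|p_i-p_l|$ for an edge $\{i,l\}$, and $t_k=0$ otherwise.

*Lags from m to $2m-1$.* These never join two middle entries. Suppose that both outer blocks equal $+1$. The coefficient of $y_k$ in the linear part of the form is then

$$f_k=\phi_k+\Theta_k+\Theta_{m+1-k},\qquad \Theta_k=\sum_{i=0}^{k-1}t_{m+i},$$

where $\phi_k=\phi_{m+1-k}$ comes from the short lags. Any f with $f_k=f_{m+1-k}$ is obtained by taking $\Theta_k=(f_k-\phi_k)/2$. We choose

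$$f_k=m\quad(k\notin\mathcal F),\qquad f_k=-\sum_{l\in\{1,\ldots,m\}\setminus\mathcal F}t_{|k-l|}\quad(k\in\mathcal F).$$

*Lags from 2m on.* These join only outer entries, and the pairs they join form a connected graph on the two outer blocks. Give them a common positive integer weight exceeding the total absolute weight of all other pairs.

In every maximizer, the long lags force the outer entries to agree, and we may take them to be $+1$. Each $y_k$ has total coupling at most $m-1$ to the other middle entries, so $y_k=1$ for $k\notin\mathcal F$. The linear terms on $\mathcal F$ then cancel. The two halves of $\mathcal F$ are more than $p_v$ apart and do not interact, and each carries one copy of the graph. The maximum is therefore a known constant plus $4\,\mathrm{maxcut}$.

Let $S_{kl}=2t_{|k-l|}$, with zero diagonal. This is an integer matrix with entries polynomially bounded in N. Let M be one more than its largest absolute row sum, and take $R=S+MI$ and $\mu=KM^2$. Then R is positive definite and $\mu>\operatorname{Tr}R/(2N)$.

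The error (3.7) is $O(\delta KM^2N+1/(KN))$. For a large constant K and $\delta=N^{-p}$ with p large, it is below $1/(2N)$. This determines the integer $N\lambda_b$, and hence the maximum cut. ∎

## IV. NUMERICAL EXAMPLES

Take one sinusoid with $\omega=\pi/2$, $\alpha^2=2$ and $\sigma^2=1$, and let N be even. Then $\lambda_{\max}=1+N/2$, and Theorem 1 gives $h_c$ exactly. Table I compares it with the two rules of [1] and with

$$h_{\rm loc}=\frac{2}{\max(\lambda_{\max}-\lambda_{\min},\ 4\mu\beta^2)}.$$

For $h<h_{\rm loc}$, we have $\nabla^2G\prec2I$ at every minimizer, so all minimizers are linearly stable. The entries are evaluations of these formulas.

**TABLE I.** Critical step and eigenvalue-based bounds

| N | μ | $2/(\lambda_{\max}-\lambda_{\min})$ | $2/\operatorname{Tr}R$ | $h_{\rm loc}$ | $h_c$ |
|---|---|---|---|---|---|
| 16 | 2 | 0.250 | 0.0625 | 0.250 | 0.0573 |
| 16 | 40 | 0.250 | 0.0625 | 0.0127 | 0.00339 |
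| 64 | 2 | 0.0625 | 0.0156 | 0.0625 | 0.0138 |
| 64 | 40 | 0.0625 | 0.0156 | 0.0127 | 0.000797 |

In every row, each of the three other bounds admits steps for which an open set of initial states oscillates forever. The failing states that we construct have $\|w\|^2>N/2$. A network started near a minimizer can tolerate a larger step.

## V. CONCLUSIONS

Under (2.1), $H(\lambda_{\max})$ is the best eigenvalue-based guarantee of global convergence for the discretized PHR network. The critical step itself equals $H(\lambda_b)$ up to a relative error $O(\varepsilon^2)$. Through this binary maximum it depends on the frequencies of the sinusoids, and it is NP-hard to compute.

The theorems do not cover $N<15$ or very small penalty weights. In those cases, provided $2\mu>\lambda_{\min}$, Lemmas 2 and 3 still show that a step is safe if $h<H(\lambda_{\max})$ and (3.2) holds.

## REFERENCES

[1] G. Mathew and V. U. Reddy, "Development and analysis of a neural network approach to Pisarenko's harmonic retrieval method," *IEEE Trans. Signal Processing*, vol. 42, 1994.

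[2] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, vol. 40, pp. 501–504, 1989.

[3] P. Koiran, "Dynamics of discrete time, continuous state Hopfield networks," *Neural Computation*, vol. 6, pp. 459–468, 1994.

[4] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, pp. 330–348, 2017.

[5] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd, "First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems," *SIAM J. Optim.*, vol. 28, pp. 2131–2151, 2018.

[6] V. X. Wang and V. Garg, "Mirror descent at the edge of stability," arXiv:2611.29043, 2026.

[7] T. S. Jaakkola and M. I. Jordan, "Bayesian parameter estimation via variational methods," *Statistics and Computing*, vol. 10, pp. 25–37, 2000.

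[8] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," in *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, 1998.

[9] E. Regis, "Variational structure at the edge of stability," arXiv:2608.21660, 2026.

[10] T. Leleu, Y. Yamamoto, S. Utsunomiya, and K. Aihara, "Combinatorial optimization using dynamical phase transitions in driven-dissipative systems," *Phys. Rev. E*, vol. 95, 022118, 2017.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

[13] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, pp. 123–134, 2000.
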